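\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Complexity for Non-Smooth Non-Convex Compositional Optimization with a Prox-Friendly Outer Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the composition of a Lipschitz continuous outer function, whose proximal mapping is available, with a smooth inner map. Yao, Lin and Yang showed that a chain-rule $(\delta,\epsilon)$-stationary point of such a composition can be found in $O(\delta^{-1}\epsilon^{-2})$ iterations. We reduce this to $O(\delta^{-1}\epsilon^{-3/2}+\delta^{-1/2}\epsilon^{-2})$ in expectation, which is $O(\epsilon^{-5/2})$ instead of $O(\epsilon^{-3})$ when $\delta=\epsilon$. The outer function need not be weakly convex or separable. A deterministic variant loses one logarithmic factor. We also prove a matching lower bound. It holds for all randomized algorithms, even if they see full Jacobians and evaluate the proximal mapping with arbitrary parameters.
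\end{abstract}

\section{Introduction}
The subject of this paper is the \emph{compositional optimization problem}
\begin{equation}\label{eq:prob}
\min_{x\in\R^d} f(x):=h(g(x)),
\end{equation}
in which $g:\R^d\to\R^m$ is smooth and $h:\R^m\to\R$ is only Lipschitz continuous.

If $f$ is treated as a black box, finding a $(\delta,\epsilon)$-Goldstein stationary point takes $O(\delta^{-1}\epsilon^{-3})$ gradient evaluations \cite{zhang20}. Yao, Lin and Yang \cite{yao24} introduced a \emph{chain-rule $(\delta,\epsilon)$-stationary point} (Definition~\ref{def:stat}), in which the Goldstein subdifferential is taken of $h$ rather than of $f$. They proved that, if the proximal mapping of $h$ is available, their smoothing compositional gradient method (SCGM) reaches such a point in $O(\delta^{-1}\epsilon^{-2})$ iterations. To our knowledge, this is still the best bound for this class; see \cite{zhang26}.

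Our first result (Theorem~\ref{thm:upper}) is a \emph{smoothing compositional momentum method} that finds a chain-rule $(\delta,\epsilon)$-stationary point in
\begin{equation}\label{eq:rate}
O\left(\frac{1}{\delta\epsilon^{3/2}}+\frac{1}{\sqrt{\delta}\,\epsilon^2}\right)
\end{equation}
iterations in expectation, each as cheap as an iteration of SCGM. The second term is absent when $g$ is affine. The method always returns a stationary point together with a certificate, and it does not need the bound on $\|g\|$ assumed in \cite{yao24}. A deterministic variant costs an extra factor $O(\log(1/\epsilon))$. The obstacle to acceleration is that the Moreau envelope of a general Lipschitz function is not differentiable: its curvature is bounded only from above. We show that this one-sided bound suffices.

Our second result (Theorem~\ref{thm:lower}) is that both terms in \eqref{eq:rate} are necessary, including their dependence on the problem constants. For fixed constants, the lower bound covers all small $\delta$ and $\epsilon$ with $\log(1/\delta)\le c\,\epsilon^{-1/2}$.

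\section{Related Works}

\textbf{Non-smooth non-convex problems.} The complexity of Goldstein stationarity \cite{goldstein} was first analyzed in \cite{zhang20}. Kornowski \cite{kornowski26} proved that the order $\delta^{-1}\epsilon^{-3}$ is optimal for zero-respecting first-order methods. Deterministic black-box methods have no dimension-free guarantee \cite{jordan23}. For objectives with Lipschitz gradients, \cite{cutkosky23} obtains $O(\delta^{-1/3}\epsilon^{-5/3})$. That result does not apply to the Moreau envelopes considered here, which may be non-smooth.

\textbf{Non-smooth compositional optimization.} Moreau smoothing of a non-convex outer function was used for linear $g$ in \cite{liu19}. For weakly convex $h$ and linear $g$, \cite{bohm21} gives an $O(\epsilon^{-3})$ bound. The closest works are \cite{yao24} and \cite{zhang26}. The latter allows additional terms in the objective and has the same complexity $O(\delta^{-1}\epsilon^{-2})$ for Lipschitz $h$. When $h$ is convex, \eqref{eq:prob} is a non-convex--concave minimax problem, for which the order $\epsilon^{-5/2}$ is known for game stationarity \cite{lin20,zhangxu26}. Those results rely on concavity in the dual variable.

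\textbf{Momentum methods.} Our randomized step is an undamped form of the continuized Nesterov step of \cite{even21}, which \cite{hermant26} analyzes for smooth non-convex objectives. The identity for exponentially distributed step lengths is from \cite{zhangcutkosky24}. Restarting momentum and averaging over an epoch that stays in a small ball is an idea of \cite{lilin23}, developed there for Lipschitz gradients and Hessians. Bisection along a segment is used for related purposes in \cite{hinder20,jordan23}.

\textbf{Lower bounds.} We use the chain functions and random rotations of \cite{carmon20}, and slow the chain down by inserting convex sub-chains, as in \cite{li21}. Separating odd and even links to control a proximal oracle is due to \cite{woodworth16}. As in \cite{kornowski26}, we aggregate penalties by a Euclidean norm and exclude stationarity by a descent direction common to a whole ball. The additional ingredients here are a dyadic progress function, which keeps $h$ Lipschitz on very long chains, and decoy variables, which neutralize large proximal parameters.

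\section{Notations and Preliminaries}
Norms are Euclidean for vectors and operator norms for matrices, and $\B$ is the closed unit ball. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The Fr\'echet and limiting subdifferentials are denoted by $\hat\partial$ and $\partial$ \cite{rock98}, and
\[
\partial h(u+\delta\B):=\conv\Big(\bigcup_{v\in u+\delta\B}\partial h(v)\Big).
\]
For $\mu>0$, the Moreau envelope and the set-valued proximal mapping of $h$ are
\[
h_\mu(u):=\min_v\Big\{h(v)+\frac{\|v-u\|^2}{2\mu}\Big\},\qquad
\prox_{\mu h}(u):=\argmin_v\Big\{h(v)+\frac{\|v-u\|^2}{2\mu}\Big\}.
\]

We need two facts about Lipschitz functions. Let $h'(v;e):=\limsup_{t\downarrow0}(h(v+te)-h(v))/t$. Directly from the definitions, for any open set $\mathcal O$,
\begin{equation}\label{eq:dini}
h'(v;e)\le a\ \text{ for all }v\in\mathcal O
\quad\Longrightarrow\quad
\langle\lambda,e\rangle\le a\ \text{ for all }v\in\mathcal O,\ \lambda\in\partial h(v).
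\end{equation}
Also, a subgradient of the maximum of two Lipschitz functions is a convex combination of subgradients of the active ones \cite[Proposition 2.3.12]{clarke}.

\section{Acceleration with an Easy Proximal Mapping}\label{sec:upper}
We start from the origin and work under the following assumption.
\begin{assumption}\label{asm}
The functions in \eqref{eq:prob} have these properties.
\begin{itemize}
\item[1.] $h$ is $L_h$-Lipschitz continuous, $h(g(0))-\inf h\le\Delta<\infty$, and an element of $\prox_{\mu h}(u)$ can be computed for any $u$ and $\mu>0$.
\item[2.] $g$ is $L_g$-Lipschitz continuous and its Jacobian $\nabla g$ is $\beta$-Lipschitz continuous, where $\beta\ge0$.
\end{itemize}
\end{assumption}
Fix $\mu>0$ and any measurable selection $v(x)\in\prox_{\mu h}(g(x))$. Define
\[
F(x):=h_\mu(g(x)),\quad \lambda(x):=\frac{g(x)-v(x)}{\mu},\quad G(x):=\nabla g(x)^\top\lambda(x),\quad L:=\frac{L_g^2}{\mu}+\beta L_h.
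\]

\begin{lemma}\label{lem:model}
The function $F$ is Lipschitz continuous and $F(0)-\inf F\le\Delta$. For all $x,y$, we have $\lambda(x)\in\partial h(v(x))$, $\|\lambda(x)\|\le L_h$, and
\begin{equation}\label{eq:model}
F(y)\le F(x)+\langle G(x),y-x\rangle+\frac L2\|y-x\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The function $h_\mu(u)=\min_e\{h(u+e)+\|e\|^2/(2\mu)\}$ is $L_h$-Lipschitz and lies between $\inf h$ and $h$. Optimality of $v(x)$ gives $\lambda(x)\in\hat\partial h(v(x))$, and hence $\|\lambda(x)\|\le L_h$. Using $v(x)$ as a candidate in the definition of $F(y)$ gives
\[
F(y)\le F(x)+\langle\lambda(x),g(y)-g(x)\rangle+\frac{1}{2\mu}\|g(y)-g(x)\|^2.
\]
Now use $\|g(y)-g(x)-\nabla g(x)(y-x)\|\le\frac\beta2\|y-x\|^2$ and the Lipschitz continuity of $g$.
\end{proof}

There is no lower bound corresponding to \eqref{eq:model}. The next lemma takes its place.

\begin{lemma}\label{lem:line}
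For $x,w\in\R^d$, let $\mathcal E(s):=F(x+sw)-F(x)-\langle G(x+sw),w\rangle$.
\begin{itemize}
\item[1.] If $s$ is exponentially distributed with mean $1$, then $\E[\mathcal E(s)]=0$.
\item[2.] Let $a:=(F(x)-F(x+w))_+$ and $N\ge1$. With $\lceil\log_2(4N)\rceil$ further evaluations of $F$, one can find $s\in[0,1]$ such that $\mathcal E(s)\le a+L\|w\|^2/(8N)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\varphi(s):=F(x+sw)-F(x)$. This function is Lipschitz. By \eqref{eq:model}, $\varphi'(s)=\langle G(x+sw),w\rangle$ wherever $\varphi$ is differentiable. Integration by parts gives $\int_0^\infty e^{-s}(\varphi(s)-\varphi'(s))\,ds=\varphi(0)=0$, which is the first claim.

For the second, $\psi(s):=\varphi(s)+as$ satisfies $\psi(0)=0\le\psi(1)$. Bisection yields an interval $[s,s+b]\subset[0,1]$ with $0<b\le1/(4N)$ and $\psi(s)\le0\le\psi(s+b)$. Then $\varphi(s)\le0$ and, by \eqref{eq:model},
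\[
0\le\frac{\psi(s+b)-\psi(s)}{b}\le\langle G(x+sw),w\rangle+a+\frac{Lb}{2}\|w\|^2.
\]
These two inequalities give the claim.
\end{proof}

\subsection{Targeted solution}
We use the stationarity notion of \cite{yao24} without change.
\begin{definition}\label{def:stat}
Let $\mathcal S_\delta(x):=\dist\big(0,\nabla g(x)^\top\partial h(g(x)+\delta\B)\big)$. A point $x$ is (chain-rule) $(\delta,\epsilon)$-stationary if $\mathcal S_\delta(x)\le\epsilon$. A random point $x$ is stochastic $(\delta,\epsilon)$-stationary if $\E[\mathcal S_\delta(x)]\le\epsilon$.
\end{definition}
Since $\mathcal S_\delta\le L_hL_g$ everywhere, we assume $\epsilon\le L_hL_g$.
\begin{remark}
The methods of \cite{yao24,zhang26} certify stationarity with a single subgradient of $h$, which is more than Definition~\ref{def:stat} requires. Our certificate is an average of subgradients, so it uses the convex hull in the definition. We claim no improvement for single-subgradient certificates.
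\end{remark}

\subsection{Algorithm and convergence analysis}
With the convention $1/0=\infty$, set
\begin{equation}\label{eq:param}
\mu=\frac{\delta}{2L_h},\quad r=\min\Big\{\frac{\delta}{2L_g},\frac{\epsilon}{2\beta L_h}\Big\},\quad N=\Big\lceil\sqrt{Lr/\epsilon}\,\Big\rceil,\quad \rho=\frac{r}{5N},\quad A=L\rho^2.
\end{equation}
Algorithm~\ref{alg} works in epochs of at most $N$ gradient steps. Within an epoch, the momentum $w$ is $-1/L$ times the sum of the vectors $G(y_k)$ computed so far. If $w$ becomes large, an energy estimate shows that $F$ decreases. If $w$ stays small, these vectors have a small average, which certifies stationarity.

Option I draws the extrapolation length at random, so that the error $\mathcal E$ has mean zero. It needs no function values. Option II is deterministic and also uses the value of $h$ at proximal points. It pays for the error out of a credit $c$. When the credit is too small, moving along $w$ decreases $F$, and this decrease replenishes the credit.

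\begin{algorithm}[ht]
\caption{Smoothing Compositional Momentum Method (SCMM)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $x=0$ and the parameters in \eqref{eq:param}.
\Loop
\State $\bar x\gets x$, $w\gets0$, $k\gets0$, $c\gets A/8$
\While{$k<N$ and $\|w\|\le\rho$ and $c\le A/2$}
\If{Option II is used and $F(x)-F(x+w)>c/2$}
\State $x\gets x+w$, $c\gets 3c/2$ \Comment{coasting step}
\Else
\State Option I: draw an independent exponential $s$ with mean $1$
\State Option II: compute $s$ by Lemma~\ref{lem:line}.2 and set $c\gets c/2$
\State $k\gets k+1$, $y_k\gets x+sw$
\State $x\gets y_k-G(y_k)/L$, $w\gets w-G(y_k)/L$ \Comment{gradient step}
\EndIf
\EndWhile
\If{$k=N$ and $\|w\|\le\rho$ and $\max_{j\le N}\|y_j-\bar x\|\le r$}
\State \textbf{return} $\bar x$ and $\bar\lambda=\frac1N\sum_{j=1}^N\lambda(y_j)$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

By an \emph{evaluation} we mean the computation of $F$ or $G$ at one point. It takes one value of $g$, one proximal step, and at most one product with $\nabla g^\top$. Define
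\begin{equation}\label{eq:K}
\mathcal K:=\Delta\left(\frac{L_h^{1/2}L_g^{3/2}}{\delta\epsilon^{3/2}}+\frac{L_hL_g\sqrt\beta}{\sqrt\delta\,\epsilon^2}+\frac{L_h\beta}{\epsilon^2}\right).
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm}, the output of Algorithm~\ref{alg} satisfies
\[
\bar\lambda\in\partial h(g(\bar x)+\delta\B)\quad\text{and}\quad\|\nabla g(\bar x)^\top\bar\lambda\|\le\epsilon,
\]
so $\bar x$ is $(\delta,\epsilon)$-stationary. With Option I, the expected number of evaluations is $O(\mathcal K+N)$. With Option II, the number of evaluations is $O((\mathcal K+N)\log(2N))$. The implied constants are absolute, and $N\le3\sqrt{L_hL_g/\epsilon}$.
\end{theorem}
\begin{proof}
\emph{Parameters.} From \eqref{eq:param} and $\epsilon\le L_hL_g$ we get $\epsilon/2\le Lr\le L_hL_g+\epsilon/2$. Hence $N\le2\sqrt{Lr/\epsilon}\le3\sqrt{L_hL_g/\epsilon}$ and $A\ge r\epsilon/100$. Therefore
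\begin{equation}\label{eq:count}
\frac{N\Delta}{A}\le\frac{200\Delta}{\epsilon^{3/2}}\sqrt{\frac Lr}
\le\frac{400\Delta}{\epsilon^{3/2}}\sqrt{\Big(\frac{L_hL_g^2}{\delta}+\beta L_h\Big)\Big(\frac{L_g}{\delta}+\frac{\beta L_h}{\epsilon}\Big)}=O(\mathcal K),
\end{equation}
where the last step uses $\epsilon\le L_hL_g$ again.

\emph{Correctness.} At termination, $\|v(y_j)-g(\bar x)\|\le\mu L_h+L_gr\le\delta$ for every $j$. Thus $\bar\lambda\in\partial h(g(\bar x)+\delta\B)$. Since $\sum_jG(y_j)=-Lw$,
\[
\|\nabla g(\bar x)^\top\bar\lambda\|\le\Big\|\frac1N\sum_{j=1}^NG(y_j)\Big\|+\beta L_hr\le\frac{L\rho}{N}+\frac\epsilon2\le\epsilon.
\]

\emph{Two estimates within an epoch.} Consider a gradient step from $(x,w)$ to $(x^+,w^+)$ through $y=x+sw$. By \eqref{eq:model}, $F(x^+)\le F(y)-\|G(y)\|^2/(2L)$. Moreover,
\[
\frac L2\|w^+\|^2=\frac L2\|w\|^2-\langle G(y),w\rangle+\frac{\|G(y)\|^2}{2L}.
\]
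Adding the two gives
\begin{equation}\label{eq:energy}
F(x^+)+\frac L2\|w^+\|^2\le F(x)+\frac L2\|w\|^2+\mathcal E(s).
\end{equation}
Next, $x-w$ starts at $\bar x$. It changes by $sw$ in a gradient step and by $w$ in a coasting step. Every step begins with $\|w\|\le\rho$, and the first begins with $w=0$. So, if $s_j$ is the length used for $y_j$ and $k'$ coasting steps precede $y_k$, then
\begin{equation}\label{eq:radius}
\|y_k-\bar x\|\le\rho\Big(1+k'+\sum_{j=2}^ks_j\Big).
\end{equation}

\emph{Option I.} Condition on the history before an epoch. By \eqref{eq:energy} and Lemma~\ref{lem:line}, $F(x)+\frac L2\|w\|^2$ is a supermartingale during the epoch, which has at most $N$ steps. Hence, at the end of the epoch,
\[
\frac A2\Pr(\|w\|>\rho)\le F(\bar x)-\E[F(x)].
\]
We may draw $s_1,\dots,s_N$ in advance. By Markov's inequality, their sum is at most $4N$ with probability at least $3/4$. In that event the right side of \eqref{eq:radius} is at most $r$, so the epoch either returns or ends with $\|w\|>\rho$. Let $J$ be the total number of epochs. Summing over the first $\min\{J,j\}$ epochs gives
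\[
\tfrac34\,\E[\min\{J,j\}]\le1+2\Delta/A\quad\text{for every }j.
\]
Let $j\to\infty$, multiply by $N$, and apply \eqref{eq:count}.

\emph{Option II.} Suppose the loop condition holds after $k$ gradient steps and $k'$ coasting steps. Then $(3/2)^{k'}2^{-k}\le4$, so $k'\le2k+4\le2N+2$. Thus an epoch has $O(N)$ steps and uses $O(N\log(2N))$ evaluations. Also, the right side of \eqref{eq:radius} is at most $\rho(3N+2)\le r$. An epoch that does not return must therefore end with $\|w\|>\rho$ or $c>A/2$.

Consider the potential $F(x)+\frac L2\|w\|^2+c$. A coasting step does not increase it. In a gradient step, the number $a$ of Lemma~\ref{lem:line} is at most $c/2$, which is the amount removed from $c$. By \eqref{eq:energy}, the potential then increases by at most $A/(8N)$. So, at the end of the epoch,
\[
F(x)+\frac L2\|w\|^2+c\le F(\bar x)+\frac A4.
\]
Every epoch that does not return thus decreases $F$ by at least $A/4$. There are at most $1+4\Delta/A$ epochs, and \eqref{eq:count} completes the proof.
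\end{proof}

For fixed problem constants, Theorem~\ref{thm:upper} saves a factor of order $\min\{\delta^{-1/2},\epsilon^{-1/2}\}$ over SCGM.

\section{A Matching Lower Bound}\label{sec:lower}
We now allow a stronger oracle than Algorithm~\ref{alg} needs. A call specifies any $x\in\R^d$, $\bar v\in\R^m$ and $\mu>0$, and returns
\[
g(x),\quad\nabla g(x),\quad h(\bar v),\quad\partial h(\bar v),\quad h_\mu(\bar v),\quad\prox_{\mu h}(\bar v).
\]
An algorithm chooses its calls and its output as measurable functions of the earlier answers and a random seed. Auxiliary symbols from Section~\ref{sec:upper} are reused below with new meanings.

\subsection{Hard instance}
We build an instance for $\delta=1$ and rescale it at the end. It is a chain of $B$ blocks, each made of $W$ stages, each of which takes about $n$ calls to traverse. Let $n\ge3$ be odd and let $B,W\ge1$ be integers. Put $C_1=724$, $K_0=4C_1+5$, and
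\[
M=BW(n+1),\quad k=\lfloor\log_2B\rfloor+1,\quad K=20K_0k,\quad\alpha=\frac1{n\sqrt W},\quad\sigma=\frac n{\sqrt W},\quad\tau=\frac1{\sqrt M}.
\]
We require
\begin{equation}\label{eq:cond}
\sigma\le2K_0\quad\text{and}\quad8kK\alpha\le1.
\end{equation}

\textbf{Stages.} Split the coordinates $\xi_0,\dots,\xi_{M-1}$ of $\xi\in\R^M$ into $BW$ consecutive stages of length $n+1$. Denote the first and last coordinates of stage $j\ge1$ by $s_j$ and $y_j$. Let $\bar\xi$ be $\xi$ with every $s_j$ and $y_j$ divided by $\sqrt n$. For $l,l+1$ in the same stage, define the \emph{link} $(D\xi)_l:=\bar\xi_l-\bar\xi_{l+1}$. Let $e_j$ equal $(1,n^{-1/2},\dots,n^{-1/2},1)$ on stage $j$ and zero elsewhere, so that $De_j=0$ and $\|e_j\|\le\sqrt3$. Applying the Cauchy--Schwarz inequality within each stage gives
\begin{equation}\label{eq:poincare}
\|s-y\|\le n\|D\xi\|,\qquad\Big\|\xi-\sum_jy_je_j\Big\|\le\sqrt2\,n\|D\xi\|.
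\end{equation}

For $\xi,\xi'\in\R^M$, let $\Lambda(\xi,\xi')$ be the norm of the vector with the $M$ entries
\[
(|(D\xi)_l|-\tau)_+\ \ (l\text{ odd}),\qquad(|(D\xi')_l|-\tau)_+\ \ (l\text{ even}),\qquad(-y_j-\tau)_+\ \ (1\le j\le BW).
\]
Here and below, $s$ and $y$ refer to $\xi$. The function $\Lambda$ is convex and $2$-Lipschitz. With $\Lambda_0(\xi):=\|(D\xi,y_-)\|$, we have $\Lambda(\xi,\xi)\ge\Lambda_0(\xi)-1$.

\textbf{Blocks.} Define $\vartheta(t):=\min\{1,t_+\}$, $\kappa(t):=\vartheta(3-|t|)$, and
\[
\Phi(t):=\int_{-\infty}^t\kappa(a)\,da,\qquad\psi(t):=\int_0^t\vartheta(|a|-1)\,da,\qquad\chi(t):=\int_0^t\vartheta(a)\,da.
\]
Note that $\Phi=0$ on $(-\infty,-3]$ and $\Phi=5$ on $[3,\infty)$. Set $y_0:=8\sigma$. Set $c_j:=9\sigma+2K$ if $W$ divides $j$, and $c_j:=9\sigma$ otherwise. Define $\phi:\R^M\to\R^B$ by
\[
\varphi_j(\xi):=-\Phi\Big(\frac{y_{j-1}}\sigma-4\Big)\Phi\Big(\frac{s_j}\sigma\Big)-\psi\Big(\frac{s_j}\sigma\Big)+\chi\Big(\frac{y_j-c_j}\sigma\Big),\qquad
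\phi_b:=\frac1W\sum_{j=(b-1)W+1}^{bW}\varphi_j.
\]

\begin{lemma}\label{lem:block}
The map $\phi$ is $(15/n)$-Lipschitz and $\nabla\phi$ is $O(n^{-2})$-Lipschitz. Moreover, $|\phi_b(\xi)|\le37+2\Lambda_0(\xi)$, and $\langle\nabla\phi_b(\xi),\xi\rangle-\phi_b(\xi)$ is bounded on $\R^M$.
\end{lemma}
\begin{proof}
Note that $1/(W\sigma)=\alpha$. Each $\phi_b$ depends on at most $3W$ coordinates, with partial derivatives bounded by $6\alpha$. Each coordinate enters at most two of the $\varphi_j$. Hence $\|\nabla\phi\|\le6\alpha\sqrt{6W}\le15/n$. Each $\nabla\varphi_j$ is $O(\sigma^{-2})$-Lipschitz, so for a unit vector $\lambda$ the map $\nabla\phi^\top\lambda$ has Lipschitz constant $O(1/(W\sigma^2))=O(n^{-2})$.

Since $|\psi(t)-t|\le3/2$ and $|\chi(t)-t_+|\le1/2$, we have
\[
|\varphi_j|\le27+\big(c_j+|s_j-y_j|+(y_j)_-\big)/\sigma.
\]
Averaging over a block gives $|\phi_b|\le36+2K\alpha+(\|s-y\|+\|y_-\|)/n$. Now apply \eqref{eq:cond} and \eqref{eq:poincare}. The last claim holds because $\Phi$, $\chi'$, $t\Phi'(t)$, $t\psi'(t)-\psi(t)$ and $t\chi'(t)-\chi(t)$ are bounded.
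\end{proof}

\textbf{Progress.} Adding up all the $\phi_b$ would make the Lipschitz constant of $h$ grow with $B$. Instead, we switch on only the blocks near a progress value $p$. Let $z_i:=y_{iW}$ be the last coordinate of block $i$, and let $\ell_i$ be the largest power of $2$ dividing $i$. For $1\le b\le B$, let $I(b):=\{i\ge1:i\le b<i+\ell_i\}$. By the binary expansion of $b$, we have $|I(b)|\le k$, and the intervals $(i-\ell_i,i]$, $i\in I(b)$, partition $(0,b]$. Define
\[
q_i(z):=\min\{\ell_i,(z_i/K-1)_+\},\qquad p(q):=\max_{1\le b\le B}\sum_{i\in I(b)}q_i.
\]
The function $p(q(z))$ takes values in $[0,B]$, is non-decreasing in $z$, and is $(\sqrt k/K)$-Lipschitz. The partition property gives, for each integer $i_0\ge0$,
\begin{equation}\label{eq:prog}
z_i\le K\text{ for all }i>i_0\quad\Longrightarrow\quad p(q(z))\le i_0.
\end{equation}

For $z,t\in\R^B$, write $p=p(q(z))$, let $[t_b]$ be the projection of $t_b$ onto $[-100,100]$, and set
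\begin{align*}
P(z)&:=-C_1p-\frac1k\sum_{i=1}^B\kappa\Big(\frac{p-i}{\ell_i}\Big)q_i(z),\\
S(z,t)&:=\sum_{b=1}^B\kappa(p-b)[t_b]-\frac1k\sum_{i=1}^B\kappa\Big(\frac{p-i}{\ell_i}\Big)\,\vartheta\big(4(p-i+1)\big)\,\vartheta\Big(\frac{z_i}{4K}+\frac12\Big).
\end{align*}
For any $p$, at most $7$ indices satisfy $|p-b|\le3$. At most $4k$ indices satisfy $|p-i|\le3\ell_i$, namely at most four for each value of $\ell_i$. Also $\sum_i\ell_i\le kB$. It follows that $P$ and $S$ are $O(1)$-Lipschitz, that $|S|\le C_1$, and that $-(C_1+1)B\le P\le0$. If $p$ is regarded as a free variable, the three sums have Lipschitz constants at most $4$, $700$ and $20$ in $p$. By the choice of $C_1$,
\begin{equation}\label{eq:mono}
P+S\text{ is non-increasing in the free variable }p.
\end{equation}

\textbf{The functions $h$ and $g$.} Let $U\in\R^{d\times M}$ have orthonormal columns $U_0,\dots,U_{M-1}$. For $v=(u,u',w_0,w,t)\in\R^d\times\R^d\times\R\times\R^B\times\R^B$, put $\xi=U^\top u$ and $\xi'=U^\top u'$, and define
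\begin{align*}
H(v)&:=C_2\Lambda(\xi,\xi')+P(\max\{z,2|w|\})+\min\big\{S(z,t)+C_1,\ (2C_1+2-|w_0|)_+\big\},\\
h(v)&:=\max\big\{H(v),\ 2C_3(\|(u,u')\|-R)\big\},\\
g(x)&:=\big(x,\ x,\ 0,\ 0,\ \phi(U^\top\pi(x))\big).
\end{align*}
The maximum inside $P$ is coordinatewise. The cutoff is $\pi(x):=\zeta(\|x\|/R)x$, for a fixed smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,4]$ and to $0$ on $[5,\infty)$. The variables $w_0$ and $w$ are the decoys. They have no effect near the range of $g$, but they offer a proximal step a cheaper way to decrease $h$ than moving along unknown columns of $U$.

When $\sigma\ge K_0$ we use an \emph{affine version} instead. We delete the component $t$, substitute $t=\phi(\xi)$ in $H$, and take $g(x):=(x,x,0,0)$.

The absolute constant $C_2\ge1$ is fixed in Step 1 below. We then choose an absolute constant $C_3\ge2C_2$ that bounds the Lipschitz constant of $H$ in both versions. The radius $R\ge n$ is sufficiently large in terms of $n,W,B$, and does not depend on $d$ or $U$. We call the second term in $h$ the \emph{radial term}. Since
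\[
-(C_1+1)B\le H(v)\le C_3\|(u,u')\|+2C_1,
\]
only $H$ is active when $\|(u,u')\|\le R/2$, and only the radial term is active when $\|(u,u')\|\ge3R$.

Finally, $\nabla\pi$ is bounded by $O(1)$ and is $O(1/R)$-Lipschitz. So there is an absolute constant $C\ge1$ such that
\begin{equation}\label{eq:class}
h\text{ and }g\text{ are }C\text{-Lipschitz},\qquad\nabla g\text{ is }Cn^{-2}\text{-Lipschitz},\qquad h(g(0))-\inf h\le CB.
\end{equation}

\subsection{Complexity analysis}
We first show that a stationary point must reach the end of the chain.

\begin{lemma}\label{lem:descent}
If $\|x\|>3R$ or $\langle U_{M-1},x\rangle\le K$, then $\mathcal S_1(x)\ge\alpha/12$.
\end{lemma}
\begin{proof}
Suppose first that $\|x\|\le3R$. Let $\xi=U^\top x$, so that $z_B\le K$. Let $v$ be any point with $\|v-g(x)\|<2$, and mark quantities evaluated at $v$ by a tilde. Near $v$ the decoys have no effect, and $H=C_2\Lambda+P+S+C_1$. In Steps 1 and 2 we find $\omega\in\R^M\setminus\{0\}$, independent of $v$, such that
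\begin{equation}\label{eq:dir}
H'(v;\nabla g(x)U\omega)\le-\frac\alpha2\|\omega\|.
\end{equation}
Along this direction, both arguments of $\Lambda$ have velocity $\omega$. The velocity of $t$ is $\nabla\phi(\xi)\omega$, or $\nabla\phi(\tilde\xi)\omega$ in the affine version.

\emph{Step 1: $\Lambda_0:=\Lambda_0(\xi)\ge20$.} Take $\omega:=\sum_j(y_j)_+e_j-\xi$. By \eqref{eq:poincare}, $\|\omega\|\le3n\Lambda_0$. Since $\Lambda(\xi+\omega,\xi+\omega)=0$, convexity bounds the derivative of $\Lambda$ by
\[
\Lambda(\tilde\xi+\omega,\tilde\xi'+\omega)-\Lambda(\tilde\xi,\tilde\xi')\le4-(\Lambda_0-5)\le-\Lambda_0/2.
\]
The speeds of $z$ and $t$ are at most $\Lambda_0$ and $45\Lambda_0$, so the derivative of $P+S$ is $O(\Lambda_0)$. For a large enough absolute constant $C_2$, the derivative of $H$ is at most $-3\Lambda_0\le-\|\omega\|/n$. This gives \eqref{eq:dir}.

\emph{Step 2: $\Lambda_0<20$.} Now $\tilde z_i>-22$ for all $i$. By Lemma~\ref{lem:block}, $|\tilde t_b|<100$ for all $b$, so the projections in $S$ are inactive. We will take $\omega=e_j$ for a suitable $j$. Along any $e_j$, the function $\Lambda$ does not increase, while $z$ and $p$ do not decrease. By \eqref{eq:mono}, it suffices to show that $P+S$ has derivative at most $-\alpha$ with $p$ frozen at $\tilde p$.

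With $p$ frozen, every term of $P+S$ indexed by $i$ is non-increasing along $e_j$. Among the stage functions only $\varphi_j$ and $\varphi_{j+1}$ change. The latter does not increase, and
\begin{equation}\label{eq:stage}
\sigma\langle\nabla\varphi_j,e_j\rangle=-\Phi\Big(\frac{y_{j-1}}\sigma-4\Big)\kappa\Big(\frac{s_j}\sigma\Big)-\vartheta\Big(\frac{|s_j|}\sigma-1\Big)+\vartheta\Big(\frac{y_j-c_j}\sigma\Big)\le1.
\end{equation}
Hence the first sum in $S$ has derivative at most $\alpha$.

Let $p=p(q(z))$ and $b:=\lceil p+1/2\rceil$. By \eqref{eq:prog}, $1\le b\le B$. Since $|\tilde p-p|\le2\sqrt k/K\le1/8$, we have $b-7/4<\tilde p<b$. Consequently $\kappa(\tilde p-b)=1$, and for every $i\ge1$ in $I(b)\cup\{b-1\}$,
\begin{equation}\label{eq:weights}
\kappa\big((\tilde p-i)/\ell_i\big)=1,\qquad\text{and}\qquad\vartheta\big(4(\tilde p-i+1)\big)=1\ \text{ if }i<b.
\end{equation}
Since $\sum_{i\in I(b)}q_i\le p\le b-1/2$, some $i\in I(b)$ has $q_i\le\ell_i-1/(2k)$. For this $i$ we have $\tilde z_i<K(\ell_i+1)$, because $K\ge4k$. There are three cases.
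\begin{itemize}
\item[(a)] \emph{$i<b$, or $i=b$ and $z_b\ge K+2$.} Take $j=iW$. If $\tilde z_i\ge K$, then by \eqref{eq:weights} the $i$th term of $P$ has derivative $-1/(kK)$. Otherwise $i<b$, and the $i$th term of the second sum in $S$ contributes $-1/(4kK)$. By \eqref{eq:cond}, the total derivative is at most $\alpha-1/(4kK)\le-\alpha$.

\item[(b)] \emph{$b>1$ and $z_{b-1}<8\sigma$.} Take $j=(b-1)W$. Since $\tilde z_{b-1}<8\sigma+2\le K$, term $b-1$ of the second sum in $S$ contributes $-1/(4kK)$. We conclude as in (a).

\item[(c)] \emph{Neither (a) nor (b) holds.} Then $z_b<K+2$ and $y_{(b-1)W}\ge8\sigma$. Let $j$ be the first stage of block $b$ with $y_j<8\sigma$, or $j=bW$ if there is none. Then $y_{j-1}\ge8\sigma$ and $y_j\le c_j-\sigma$. So \eqref{eq:stage} has the form $-5\kappa(a)-\vartheta(|a|-1)$, which is at most $-1$ for every $a$. In the affine version the same holds at $\tilde\xi$, because $\sigma\ge2$. Since $\kappa(\tilde p-b)=1$, the total derivative is at most $-\alpha$.
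\end{itemize}
As $\|e_j\|\le2$, this proves \eqref{eq:dir}. Normalize $\omega$ to unit length. If $\|x\|\le R/4$, then $h=H$ on the ball under consideration, and \eqref{eq:dini} gives $\mathcal S_1(x)\ge\alpha/2$.

\emph{Step 3: the radial term.} Let $R/4<\|x\|\le3R$. We claim that $H'(v;-\nabla g(x)x)\le C_*$, where $C_*$ depends only on $n,W,B$. The derivative of $\Lambda$ is at most $\Lambda(\tilde\xi-\xi,\tilde\xi'-\xi)\le4$. Near $v$, the function $P+S$ does not depend on its argument $z_i$ if $|\tilde z_i|>K(B+1)$, nor on $t_b$ if $|\tilde t_b|>100$. The remaining $z_i$ have bounded speeds $|z_i|$. The remaining $t_b$ have bounded speeds by the last claim of Lemma~\ref{lem:block} and $\|\tilde\xi-\xi\|<2$. This proves the claim.

Put $e:=U\omega-2x/\|x\|$, so that $\|e\|\le3$. By \eqref{eq:dini}, every $\lambda\in\partial H(v)$ satisfies
\[
\langle\lambda,\nabla g(x)e\rangle\le-\alpha/2+8C_*/R\le-\alpha/4
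\]
for large $R$. For the gradient of the radial term, the same inner product equals
\[
2C_3\big(\sqrt2\langle x/\|x\|,e\rangle+O(1/R)\big)\le-1.
\]
The rule for maxima now gives $\mathcal S_1(x)\ge\alpha/12$.

If $\|x\|>3R$, only the radial term is active within distance $2$ of $g(x)$, and the last computation applies with $e=-x/\|x\|$.
\end{proof}

Next we show that each call reveals at most one new column of $U$. Consider call number $\nu\ge1$, with arguments $x$, $\mu$ and $\bar v=(\bar u,\bar u',\bar w_0,\bar w,\bar t)$, where $\bar t$ is absent in the affine version. Let $a$ be the even element and $a'$ the odd element of $\{\nu-1,\nu\}$. Call the coordinates $\xi_l$ with $l>a$ and $\xi'_l$ with $l>a'$ \emph{hidden}. Let $g^\nu$ and $h^\nu$ be obtained by replacing the hidden coordinates with zero in the formulas for $g$ and $H$. These functions depend on $U$ only through $U_0,\dots,U_\nu$. Define
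\[
E:=\operatorname{span}\{U_0,\dots,U_a,x,\bar u\},\quad E':=\operatorname{span}\{U_0,\dots,U_{a'},\bar u'\},\quad V:=\{v:u\in E,\ u'\in E'\}.
\]
Let $\eta:=\min\{\tau,\sigma\}/(20R)$, and let $\Pi$ denote orthogonal projection. The call is \emph{good} if $\|\Pi_EU_l\|\le\eta$ for all $l>a$ and $\|\Pi_{E'}U_l\|\le\eta$ for all $l>a'$.

\begin{lemma}\label{lem:oracle}
For a good call, $g=g^\nu$ near $x$, $h=h^\nu$ near every point of $V$, and $\prox_{\mu h}(\bar v)\subset V$.
\end{lemma}
\begin{proof}
We begin with three observations.
\begin{itemize}
\item[(i)] By the parities of $a$ and $a'$, each entry in $\Lambda$ involves either only hidden coordinates or none. Entries of the first kind vanish when the hidden coordinates lie in $[-\tau/2,\tau/2]$.
\item[(ii)] Each $s_j$ has an even index. So if $s_j$ is hidden, then $j>1$ and $y_{j-1}$ is hidden too. It follows that $\phi$ does not depend on the hidden coordinates while they lie in $[-\sigma,\sigma]$.
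\item[(iii)] While the hidden $z_i$ lie in $[-K,K]$, neither $P(\max\{z,2|w|\})$ nor $S(z,t)$, for fixed $t$, depends on them. Indeed, $q$ is unaffected, and \eqref{eq:prog} gives $\vartheta(4(p-i+1))=0$ in $S$ for each hidden $z_i$.
\end{itemize}
At $\pi(x)$, and at points of $V$ with $\|(u,u')\|\le4R$, the hidden coordinates have absolute value at most $\min\{\tau,\sigma\}/4$. Near the other points of $V$, both $h$ and $h^\nu$ equal the radial term. This proves the first two claims.

For the third, let $v\notin V$. We find a point that is strictly closer to $\bar v$ and has no larger value of $h$. Let $v^0:=\Pi_Vv$ and $\varrho:=\|v-v^0\|>0$. Since $\bar v\in V$,
\[
\|v^0-\bar v\|^2=\|v-\bar v\|^2-\varrho^2.
\]
The radial term is no larger at $v^0$ than at $v$. So we are done if it is active at $v^0$. Otherwise the hidden coordinates of $v^0$ are at most $\min\{\tau,\sigma\}/4$ in absolute value, and by (i) $\Lambda$ is no larger at $v^0$ than at $v$.

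If all hidden $\xi_l$ at $v$ lie in $[-K_0,K_0]$, the other two terms of $H$ agree at $v$ and $v^0$. This follows from (iii), together with (ii) and $\sigma\ge K_0$ in the affine version. So we are done in this case too.

In the remaining case, $\varrho\ge K_0-1=4C_1+4$, and we change the decoys of $v^0$. The sign of $0$ is taken to be positive. First, replace $w_0$ by $\bar w_0+(2C_1+2)\operatorname{sign}\bar w_0$. This makes the last term of $H$ zero, which is its least possible value. It increases the squared distance to $\bar v$ by at most $(2C_1+2)^2\le\varrho^2/4$.

Second, for each hidden $z_i$ that exceeds $\max\{K,2|w_i|\}$ at $v$, replace $w_i$ by $(z_i/2)\operatorname{sign}\bar w_i$. This restores $q(\max\{z,2|w|\})$, and hence the second term of $H$, to its value at $v$. Since $z_i/2>|w_i|$,
\[
(z_i/2-|\bar w_i|)^2\le\max\{z_i^2/4,\ (w_i-\bar w_i)^2\}.
\]
So each replacement adds at most $z_i^2/4\le(z_i-z_i^0)^2/2$ to the squared distance, where $z_i^0$ is the coordinate at $v^0$. These amounts sum to at most $\varrho^2/2$. The total increase is at most $3\varrho^2/4<\varrho^2$, so the modified point has the required properties.
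\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $L_h,L_g,\Delta,\delta,\epsilon>0$ and $\beta\ge0$ satisfy
\begin{equation}\label{eq:regime}
\Delta\ge L_h\delta,\qquad\beta\delta\le L_g^2,\qquad\epsilon\log_2^2\Big(\frac{2\Delta}{L_h\delta}\Big)\le cL_hL_g.
\end{equation}
Then there are dimensions $d,m$ such that, for every randomized algorithm making at most $c\mathcal K$ calls, some instance satisfying Assumption~\ref{asm} makes its output $x$ obey
\[
\Pr\big(\mathcal S_\delta(x)\ge3\epsilon\big)\ge1/2.
\]
In particular, $x$ is not stochastic $(\delta,\epsilon)$-stationary.
\end{theorem}
\begin{proof}
\emph{The unscaled instance.} Choose $U$ uniformly at random. Consider an algorithm making at most $M-3$ calls, and treat its output as one more call. Run it against a surrogate oracle that answers call $\nu$ using $g^\nu$ and $h^\nu$, with the proximal minimization restricted to $V$.

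In this run, call $\nu$ depends only on the seed and on $U_0,\dots,U_{\nu-1}$. Thus $E$ is determined by the seed and $U_0,\dots,U_a$. Given these, each $U_l$ with $l>a$ is uniform on the unit sphere of $\{U_0,\dots,U_a\}^\perp$. Hence $\E\|\Pi_EU_l\|^2\le2/(d-M)$. The same bound holds for $E'$ and $l>a'$. By Markov's inequality and a union bound, all calls are good with probability at least
\[
1-\frac{4M^2}{\eta^2(d-M)},
\]
which exceeds $1/2$ for large $d$.

On this event, Lemma~\ref{lem:oracle} and induction on $\nu$ show that the surrogate run coincides with the true run. The coordinate $\xi_{M-1}$ is still hidden at the output $x$. So either $\|x\|>3R$ or $|\langle U_{M-1},x\rangle|\le3R\eta\le K$, and Lemma~\ref{lem:descent} gives $\mathcal S_1(x)\ge\alpha/12$. By averaging, for some fixed $U$ this happens with probability at least $1/2$ over the seed.

\emph{Choice of parameters.} With $C$ from \eqref{eq:class}, put
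\[
Q:=\frac{L_hL_g}{36C^2\epsilon},\qquad n_0:=\min\Big\{\sqrt{K_0Q},\frac{L_g}{\sqrt{\beta\delta}}\Big\},\qquad B:=\Big\lfloor\frac{\Delta}{L_h\delta}\Big\rfloor.
\]
Let $n$ be the smallest odd integer with $n\ge\max\{3,n_0\}$, and let $W:=\lfloor Q^2/n^2\rfloor$. By \eqref{eq:regime}, $Q/k^2\ge1/(36C^2c)$. For small enough $c$ we therefore have
\[
1\le n_0\le n\le3n_0,\qquad n^2\le\tfrac32K_0Q,\qquad\tfrac34Q\le1/\alpha\le Q.
\]
Since $\sigma=n^2\alpha$ and $8kK\alpha=160K_0k^2\alpha$, condition \eqref{eq:cond} holds for small $c$.

\emph{Scaling.} Replace $h$ and $g$ by
\[
\hat h(v):=\frac{L_h\delta}{C}\,h\Big(\frac v\delta\Big),\qquad\hat g(x):=\delta\,g\Big(\frac{L_gx}{C\delta}\Big).
\]
One call for $(\hat h,\hat g)$ is simulated by one call for $(h,g)$. By \eqref{eq:class}, $\hat h$ is $L_h$-Lipschitz, $\hat g$ is $L_g$-Lipschitz, and $\hat h(\hat g(0))-\inf\hat h\le\Delta$. If $n_0=\sqrt{K_0Q}$, then $\sigma\ge K_0$ and $\hat g$ is affine. Otherwise $\nabla\hat g$ has Lipschitz constant at most $L_g^2/(\delta n^2)\le\beta$. So Assumption~\ref{asm} holds.

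The scaling turns $\mathcal S_1\ge\alpha/12$ into $\mathcal S_\delta\ge L_hL_g\alpha/(12C^2)\ge3\epsilon$. Finally,
\[
M-3\ge\frac M4\ge\frac{BQ^2}{24n_0}
=\Omega\left(\frac{\Delta}{L_h\delta}\max\Big\{Q^{3/2},\frac{Q^2\sqrt{\beta\delta}}{L_g}\Big\}\right)=\Omega(\mathcal K),
\]
where we used that the third term of \eqref{eq:K} is at most the second when $\beta\delta\le L_g^2$.
\end{proof}

By truncation and Markov's inequality, an algorithm that always returns a $(\delta,\epsilon)$-stationary point also needs $\Omega(\mathcal K)$ calls in expectation. Under \eqref{eq:regime} we have $N=O(\mathcal K)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore show that the dimension-free randomized complexity under Assumption~\ref{asm} is $\Theta(\mathcal K)$ in this regime.

\begin{remark}
The hard instances have an unbounded inner map, which Assumption~\ref{asm} allows and \cite{yao24} does not. The upper bound covers both classes. We do not know whether deterministic algorithms need the logarithmic factor in Theorem~\ref{thm:upper}.
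\end{remark}

\end{document}
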